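# A sharp condition number threshold for the self-adaptive inertial viscosity algorithm with proportional weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Asghar and Abbas tested their inertial viscosity algorithm for split null fixed point problems with a weight on the self-adaptive step that vanishes at the same rate as the viscosity weight. We determine when the algorithm converges in this regime. We consider consistent problems in Hilbert spaces whose first monotone operator is zero, under mild conditions on the other parameters. Let $\nu$ be the limiting ratio of the effective step weight to the viscosity weight, $\mu$ the contraction constant and $\mathcal K$ the condition number of the linear operator. For all data, all runs converge strongly to a common limit if and only if $\nu(\mathcal K-1/\mathcal K)^2\le 4(1-\mu)$. For split feasibility constraints the exact condition is $\nu[(\mathcal K-1/\mathcal K)^2-4]\le 4(1-\mu)$. Thus every contraction can be used exactly when $\mathcal K=1$ in the first case and $\mathcal K\le 1+\sqrt2$ in the second. The limit solves a variational inequality and need not solve the split problem. Above these two values, in dimension at least three, there are problems on which the iterates accumulate on a periodic orbit. With the published weights this also happens for a diagonal $2\times2$ linear system. If the first operator may be nonzero, no nonzero linear operator guarantees a common limit for all contractions.

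**Keywords:** split null fixed point; self-adaptive step size; viscosity algorithm; condition number; periodic orbit

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65K15

## 1. Introduction and preliminaries

Picard's iteration finds the fixed point of a contraction, but it may fail for a nonexpansive mapping. The viscosity method of Moudafi [1] repairs this by mixing a contraction, with a vanishing weight, into each step. For split problems it is often combined with a self-adaptive step size, which avoids computing an operator norm. This paper describes what happens when the two devices receive weights of the same order.

Throughout, $\mathcal Z_1,\mathcal Z_2$ are real Hilbert spaces and $L:\mathcal Z_1\to\mathcal Z_2$ is a nonzero bounded linear operator. For $i=1,2$, $P_i$ is a maximal monotone operator on $\mathcal Z_i$, with resolvent $J_i=(I+\chi_iP_i)^{-1}$ for a fixed $\chi_i>0$. We put $F=I-J_2$. The metric projection onto a closed convex set $Q$ is $P_Q$, and its normal cone operator is $\mathcal N_Q$.

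Let $S:\mathcal Z_1\to\mathcal Z_1$ be nonexpansive, with fixed point set $\mathcal F(S)$. The split null fixed point problem asks for a point $g$ with

$$0\in P_1g,\qquad 0\in P_2Lg,\qquad Sg=g. \tag{1.1}$$

Its solution set is denoted by $\Pi$. We use the following standard facts.

**Lemma 1.1.** [2, 3]

1. *$F$ has the same zeros as $P_2$, and $\langle Fy-Fy',y-y'\rangle\ge\|Fy-Fy'\|^2$. If $P_2=\mathcal N_Q$, then $F=I-P_Q$ is the gradient of $\frac12\|F(\cdot)\|^2$.*
2. *Let $D\subset\mathcal Z_2$ be nonempty, closed and convex, and let $y_0\in\mathcal Z_2$. If $\chi_2P_2$ is the subdifferential of $y\mapsto\sup_{d\in D}\langle d,y-y_0\rangle$, then $Fy=P_D(y-y_0)$. If $D$ is a cone, this $P_2$ is a normal cone operator.*
3. *If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*
4. *Let $A$ be continuous and monotone, let $Y$ be closed and convex, and let $p\in Y$. If $\langle Ag-Ap,g-p\rangle/\|g-p\|\to\infty$ as $\|g\|\to\infty$, then some $g^*\in Y$ satisfies $\langle Ag^*,g-g^*\rangle\ge0$ for all $g\in Y$.*

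Define

$$M=\|L\|,\qquad m=\inf_{\|r\|=1}\|L^*r\|,\qquad \mathcal K=\frac Mm,\qquad \Theta=\frac14\Big(\mathcal K-\frac1{\mathcal K}\Big)^2 .$$

The condition number $\mathcal K$ is finite exactly when $L$ is surjective. Otherwise we put $\mathcal K=\Theta=\infty$. For $L^*r\ne0$, let

$$\Gamma(r)=\frac{\|r\|^2}{\|L^*r\|^2},\qquad q(r)=\Gamma(r)LL^*r-r,\qquad t(r)=\frac{\|q(r)\|}{\|r\|}.$$

Since $q(r)\perp r$, the number $t(r)$ is the tangent of the angle between $r$ and $LL^*r$. The next lemma is a form of the Kantorovich inequality; see Gustafson [4].

**Lemma 1.2.** *The function $t$ takes every value in $(0,\sqrt\Theta)$. If $m>0$ and $\Gamma_*=(m^2+M^2)/(2m^2M^2)$, then*

$$t(r)^2\le\Theta-m^2M^2(\Gamma(r)-\Gamma_*)^2\qquad(r\ne0). \tag{1.2}$$

*Proof.* Let $\|r\|=1$ and $\Gamma=\Gamma(r)$. The operator $(LL^*-m^2)(M^2-LL^*)$ is positive, so $\|LL^*r\|^2\le(m^2+M^2)/\Gamma-m^2M^2$. Hence

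$$t(r)^2=\Gamma^2\|LL^*r\|^2-1\le(m^2+M^2)\Gamma-m^2M^2\Gamma^2-1,$$

which is (1.2).

For the first claim, let $m<M$. Take unit vectors $u,u'$ in disjoint spectral subspaces of $LL^*$ around $m^2$ and $M^2$, and put $r_s=\sqrt{1-s}\,u+\sqrt s\,u'$ for $0<s\le1$. Then $t(r_s)$ is continuous in $s$. As the spectral intervals shrink, it tends to

$$\frac{\sqrt{s(1-s)}\,(M^2-m^2)}{(1-s)m^2+sM^2}.$$

This expression vanishes at $s=1$ and has supremum $\sqrt\Theta$. The intermediate value theorem completes the proof. $\square$

Building on the split null point method of Byrne et al. [5], Kazmi and Rizvi [6] treated (1.1) by the following scheme.

> **Algorithm 1** [6]. With a constant $\gamma>0$ restricted in terms of $\|L\|$,
> $$g_{n+1}=\kappa_n\phi(g_n)+(1-\kappa_n)SJ_1(g_n-\gamma L^*FLg_n),$$
> where $\phi$ is a contraction.

López et al. [7] removed the need for $\|L\|$ in split feasibility problems by a step size of Polyak's type [8]. Variants for proximal and null point problems are due to Moudafi and Thakur [9] and Tang [10]. Asghar and Abbas [11] combined such a step with inertia, viscosity and several evaluations of $S$. Their method is Algorithm 3 below.

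In that method the self-adaptive step has weight $1-\theta_n$ and the contraction has weight $\kappa_n$. Example 4.1 of [11] uses

$$\theta_n=\frac n{n+5},\qquad\kappa_n=\frac1{4n+3},\qquad\text{so that}\qquad\frac{1-\theta_n}{\kappa_n}\to20. \tag{1.3}$$

These weights satisfy the hypotheses of [11, Theorem 2.1]. The proof there, however, passes from $\theta_n(1-\theta_n)\|a_n-b_n\|^2\to0$ to $\|a_n-b_n\|\to0$, which (1.3) does not justify. The example cannot detect this, because the origin is fixed by all of its mappings, including $\phi$. We therefore ask what the algorithm does when the two weights are proportional.

For nonexpansive steps, proportional weights are familiar from hierarchical fixed point theory [12–14].

> **Algorithm 2** [13]. With $S$ and $T$ nonexpansive,
> $$g_{n+1}=\kappa_n\phi(g_n)+(1-\kappa_n)S(\theta_ng_n+(1-\theta_n)Tg_n).$$

If $(1-\theta_n)/\kappa_n\to\tau\in(0,\infty)$ and the increments of the weights are suitably small, Algorithm 2 converges to the unique solution of the variational inequality for $I-\phi+\tau(I-T)$ on $\mathcal F(S)$. Sulaver [15] recently found sharp conditions on such ratios for split iterations with norm-dependent steps, and identified the limit at a critical ratio for a class of linear models. So it is known that proportional weights can shift the limit.

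These results do not cover the self-adaptive step, which need not be nonexpansive. For split feasibility this step is a relaxed subgradient projector. Bauschke et al. [16, Proposition 8.2] characterize the nonexpansive subgradient projectors of twice differentiable functions on the real line. Orabona and D'Orazio [17] show that Polyak's step can be unstable when its target value is not attained. Our problems are all consistent, and the cause of instability is different.

We compute the exact amount by which the self-adaptive displacement can fail to be monotone. For $P_1=0$ it is $\Theta$ in general, and $\max\{\Theta-1,0\}$ when $P_2$ is a normal cone operator. Section 2 derives from this a strong convergence theorem, which includes the boundary case and needs no condition on the increments of the weights. Section 3 shows, for each operator $L$, that the condition of this theorem is necessary, and constructs oscillating runs. Section 4 treats split feasibility and split minimization. Section 5 gives an oscillating example with the weights (1.3).

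## 2. Convergence analysis

**Assumption 2.1.** The mapping $\phi:\mathcal Z_1\to\mathcal Z_1$ is a $\mu$-contraction with $0\le\mu<1$, and $\Pi\ne\emptyset$.

As in [11], put $h(g)=\frac12\|FLg\|^2$, $G=L^*FL$ and $H=I-J_1$.

> **Algorithm 3** [11, Algorithm 6]. Choose $g_0,g_1\in\mathcal Z_1$. For $n\ge1$, let $\delta_n=\min\{\delta,k_n/\|g_n-g_{n-1}\|\}$, with $\delta_n=\delta$ if $g_n=g_{n-1}$. Compute
> $$\begin{aligned}
> a_n&=g_n+\delta_n(g_n-g_{n-1}), & \gamma_n&=\frac{\varrho_nh(a_n)}{\|G(a_n)\|^2+\|H(a_n)\|^2},\\
> b_n&=J_1(a_n-\gamma_nG(a_n)), & c_n&=\theta_na_n+(1-\theta_n)b_n,\\
> d_n&=(1-\eta_n)c_n+\eta_nSc_n, & e_n&=S((1-\omega_n)d_n+\omega_nSd_n),\\
> f_n&=S((1-\beta_n)Sd_n+\beta_nSe_n), & g_{n+1}&=\kappa_n\phi(g_n)+(1-\kappa_n)Sf_n,
> \end{aligned}$$
> where $\gamma_n=0$ if its denominator vanishes.

A *run* is the sequence $\{g_n\}$ generated from one pair $g_0,g_1$. For the rest of the paper the parameters are fixed and satisfy the following conditions.

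**Assumption 2.2.** We have $\kappa_n,\theta_n,\eta_n,\omega_n,\beta_n\in(0,1)$, $\varrho_n\in(0,4)$ and $\delta,k_n>0$. Moreover:

1. $\kappa_n\to0$, $\sum\kappa_n=\infty$ and $k_n/\kappa_n\to0$.
2. $\eta_n(1-\eta_n)/\kappa_n\to\infty$.
3. $\varrho_n\to\varrho\in(0,4)$ and $(1-\theta_n)/\kappa_n\to\tau\in(0,\infty)$.
4. $\lambda_n:=\frac12\varrho_n(1-\theta_n)<1$ for all $n$.

We write $\nu=\tau\varrho/2=\lim\lambda_n/\kappa_n$. Condition 4 holds automatically for large $n$, and it is needed only for the counterexamples.

**Remark 2.1.** Except in Theorem 3.3, we take $P_1=0$. Every consistent problem (1.1) can be written in this form by replacing $S$ with $SJ_1$. Indeed, if $g=SJ_1g$ and $p\in\Pi$, then

$$\|g-p\|^2\le\|J_1g-p\|^2\le\|g-p\|^2-\|g-J_1g\|^2,$$

so $g=J_1g=Sg$.

For $P_1=0$ we have $H=0$, and Algorithm 3 gives

$$c_n=a_n-\lambda_nB(a_n),\qquad B(g)=\Gamma(FLg)\,L^*FLg, \tag{2.1}$$

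where $B(g)=0$ if $G(g)=0$. For $p\in\Pi$, Lemma 1.1 yields $\langle G(g),g-p\rangle\ge\|FLg\|^2$. Hence $B(g)=0$ only if $FLg=0$, and

$$\langle B(g),g-p\rangle\ge\|B(g)\|^2,\qquad\|B(g)\|\le\|g-p\|. \tag{2.2}$$

Let $\mathcal C_0$ be the class of all maximal monotone operators on $\mathcal Z_2$, and let $\mathcal C_1$ be the class of normal cone operators of nonempty closed convex sets. For $\iota\in\{0,1\}$, put $\Lambda_\iota=\max\{\Theta-\iota,0\}$.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, with $P_1=0$ and $P_2\in\mathcal C_\iota$. Suppose that*

$$\nu\Lambda_\iota\le1-\mu. \tag{2.3}$$

*Then there is exactly one $g^*\in\mathcal F(S)$ such that*

$$\langle g^*-\phi(g^*)+\nu B(g^*),\,g-g^*\rangle\ge0\qquad\text{for all }g\in\mathcal F(S), \tag{2.4}$$

*and every run of Algorithm 3 converges strongly to $g^*$.*

We prove the theorem in four lemmas. The first contains the main estimate.

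**Lemma 2.1.** *Let $P_2\in\mathcal C_\iota$. Suppose that $F$ takes its values in a convex cone $E$ on which $\|L^*r\|\ge m_0\|r\|$ for some $m_0>0$. Then $B$ is Lipschitz. For $g\in\mathcal Z_1$ and a unit vector $v$, put*

$$r(s)=FL(g+sv),\qquad\psi(s)=\langle B(g+sv),v\rangle .$$

*For almost every $s$, either $r(s)=0$ and $\psi'(s)=0$, or $r(s)\neq0$ and*

$$\psi'(s)\ge-\max\{t(r(s))^2-\iota,\,0\}. \tag{2.5}$$

*Proof.* We have $\nabla\Gamma(r)=-2q(r)/\|L^*r\|^2$. So the map $r\mapsto\Gamma(r)L^*r$ has bounded derivative at the points of $E\setminus\{0\}$, and it tends to $0$ as $r\to0$ in $E$. It is therefore Lipschitz on $E$, and $B$ is Lipschitz.

The functions $r$ and $\psi$ are Lipschitz, hence differentiable almost everywhere. On the zero set of $r$ we have $\psi=0$, so $\psi'=0$ almost everywhere on that set.

Now consider a point at which $r\ne0$ and $r'$ exists. Write $\Gamma,q,t$ for their values at $r$. From $\psi=\Gamma(r)\langle r,Lv\rangle$ we obtain

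$$\psi'=\Gamma\langle r',Lv\rangle-\frac{2\langle q,r'\rangle\langle L^*r,v\rangle}{\|L^*r\|^2}. \tag{2.6}$$

Split $r'=r'_\parallel+r'_\perp$ into its components parallel and orthogonal to $r$. Put $z=\langle L^*r,v\rangle/\|L^*r\|$, so that $|z|\le1$. By Lemma 1.1, $\langle r',Lv\rangle\ge\|r'\|^2$. Since $q\perp r$ and $\|q\|=t\|r\|$, it follows that

$$\psi'\ge\Gamma\|r'_\parallel\|^2+\Gamma\|r'_\perp\|^2-2t|z|\sqrt\Gamma\,\|r'_\perp\|\ge\Gamma\|r'_\parallel\|^2-t^2z^2 .$$

This proves (2.5) for $\iota=0$.

If $\iota=1$, then $F$ is the gradient of $\frac12\|F(\cdot)\|^2$, so $\langle r,r'\rangle=\langle r,Lv\rangle$. Thus $\Gamma\|r'_\parallel\|^2=z^2$, and $\psi'\ge(1-t^2)z^2$. This proves (2.5) for $\iota=1$. $\square$

**Lemma 2.2.** *Under the hypotheses of Theorem 2.1, the operator $A=I-\phi+\nu B$ is Lipschitz. For each ball $U$ and each $\varepsilon>0$,*

$$\inf\{\langle Ag'-Ag,g'-g\rangle:\ g,g'\in U,\ \|g'-g\|\ge\varepsilon\}>0. \tag{2.7}$$

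*Moreover, (2.4) has exactly one solution.*

*Proof.* Write $\Lambda=\Lambda_\iota$. Condition (2.3) forces $m>0$, so Lemma 2.1 applies with $E=\mathcal Z_2$. Let $g,g'\in U$ and $g'=g+\ell v$, with $\|v\|=1$ and $\ell\ge\varepsilon$. By (1.2) and (2.5), $\psi'+\Lambda\ge0$ almost everywhere. Also

$$\langle Ag'-Ag,g'-g\rangle\ge(1-\mu-\nu\Lambda)\ell^2+\nu\ell\,\mathcal D,\qquad\mathcal D=\int_0^\ell(\psi'+\Lambda)\,ds.$$

If $\Lambda=0$, this gives (2.7). Let $\Lambda>0$. It is enough to bound $\mathcal D$ from below by a positive number independent of $g$ and $g'$.

By (1.2) and (2.5), for almost every $s$ either $\psi'(s)\ge0$, or $r(s)\ne0$ and

$$\psi'(s)+\Lambda\ge m^2M^2(\Gamma(r(s))-\Gamma_*)^2 .$$

Suppose that $\mathcal D<\Lambda\ell/6$. We can choose $s_0\in[0,\ell/3]$ and $s_1\in[2\ell/3,\ell]$ at which this alternative holds and $\psi'+\Lambda\le3\mathcal D/\ell<\Lambda$. At both points,

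$$|\Gamma(r(s_i))-\Gamma_*|\le\frac{\sqrt{3\mathcal D/\ell}}{mM}.$$

The function $s\mapsto\langle r(s),Lv\rangle$ is nondecreasing. On $[0,\ell]$ its absolute value is at most a constant $C>0$ independent of $g,g'\in U$. Since $\psi=\Gamma(r)\langle r,Lv\rangle$, we get

$$-\frac{2C\sqrt{3\mathcal D/\ell}}{mM}\le\psi(s_1)-\psi(s_0)\le\mathcal D-\frac{\Lambda\ell}3\le-\frac{\Lambda\ell}6 .$$

In all cases, therefore,

$$\mathcal D\ge\min\Big\{\frac{\Lambda\varepsilon}6,\ \frac{\Lambda^2m^2M^2\varepsilon^3}{432\,C^2}\Big\},$$

and (2.7) follows.

For $p\in\Pi$, (2.2) gives $\langle Ag-Ap,g-p\rangle\ge(1-\mu)\|g-p\|^2$. Lemma 1.1 now provides a solution of (2.4), and (2.7) shows that it is unique. $\square$

**Lemma 2.3.** *Let $P_1=0$, let $L$ be arbitrary, and let Assumptions 2.1 and 2.2 hold. Then every run is bounded. With $R_n=\|c_n-Sc_n\|$, every $z\in\mathcal F(S)$ satisfies*

$$\|Sf_n-z\|^2\le\|c_n-z\|^2-\eta_n(1-\eta_n)R_n^2,\qquad\|Sf_n-c_n\|\le6R_n. \tag{2.8}$$

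*Proof.* The point $Sf_n$ is obtained from $d_n$ by applying $S$ and taking convex combinations. Hence

$$\|Sf_n-z\|^2\le\|d_n-z\|^2\le\|c_n-z\|^2-\eta_n(1-\eta_n)R_n^2 .$$

For every $x$ we have $\|Sx-c_n\|\le\|x-c_n\|+R_n$. Thus $d_n,Sd_n,e_n,Se_n,f_n,Sf_n$ lie within $R_n,2R_n,\dots,6R_n$ of $c_n$, respectively. This proves (2.8).

Let $p\in\Pi$. By (2.1) and (2.2), $\|c_n-p\|\le\|a_n-p\|\le\|g_n-p\|+k_n$. Therefore

$$\|g_{n+1}-p\|\le(1-(1-\mu)\kappa_n)\|g_n-p\|+\kappa_n\big(\|\phi(p)-p\|+k_n/\kappa_n\big),$$

and boundedness follows by induction. $\square$

The last step follows the pattern of the hybrid steepest descent arguments of Yamada [18] and Maingé [19].

**Lemma 2.4.** *Under the hypotheses of Theorem 2.1, $g_n\to g^*$.*

*Proof.* Put $s_n=\|g_n-g^*\|^2$. Since $B$ is Lipschitz and $\|a_n-g_n\|\le k_n$, we have $c_n=g_n-\nu\kappa_nB(g_n)+o(\kappa_n)$. Hence

$$\|c_n-g^*\|^2=s_n-2\nu\kappa_n\langle B(g_n),g_n-g^*\rangle+o(\kappa_n).$$

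The definition of $g_{n+1}$ gives

$$s_{n+1}=\|Sf_n-g^*\|^2+2\kappa_n\langle\phi(g_n)-Sf_n,\,Sf_n-g^*\rangle+O(\kappa_n^2).$$

By (2.8), replacing $Sf_n$ with $g_n$ changes the last inner product by $O(R_n+\kappa_n)$. Using (2.8) once more, we obtain $s_{n+1}\le s_n-\kappa_n\Delta_n$, where

$$\Delta_n=2\langle Ag_n,g_n-g^*\rangle+\frac{\eta_n(1-\eta_n)}{\kappa_n}R_n^2-CR_n-\varepsilon_n,$$

$C$ is a constant and $\varepsilon_n\to0$. The sequence $\{\Delta_n\}$ is bounded below.

Fix $\varepsilon>0$. We claim that there is $\zeta>0$ such that $\Delta_n\ge\zeta$ for all large $n$ with $s_n\ge\varepsilon$. Otherwise there is a subsequence with

$$s_{n_i}\ge\varepsilon,\qquad\limsup_i\Delta_{n_i}\le0,\qquad g_{n_i}\rightharpoonup z.$$

Condition 2 of Assumption 2.2 forces $R_{n_i}\to0$. Since $c_n-g_n\to0$, Lemma 1.1 gives $z\in\mathcal F(S)$. By (2.4) and (2.7),

$$\liminf_i\Delta_{n_i}\ge2\liminf_i\langle Ag_{n_i}-Ag^*,g_{n_i}-g^*\rangle+2\langle Ag^*,z-g^*\rangle>0.$$

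This contradiction proves the claim.

Because $\sum\kappa_n=\infty$, the claim shows that $s_n<\varepsilon$ infinitely often. For large $n$ we have $s_{n+1}\le s_n+\varepsilon$, and $s_{n+1}\le s_n$ whenever $s_n\ge\varepsilon$. Hence $s_n<2\varepsilon$ eventually. This proves the lemma and Theorem 2.1. $\square$

**Remark 2.2.** By (2.4), $g^*\in\Pi$ if and only if the fixed point of $P_{\mathcal F(S)}\circ\phi$ already lies in $\Pi$. For example, on the real line take $L=S=I$, $P_2=\mathcal N_{\{1\}}$, $\phi(g)=g/7$ and $\nu=30$, as in Section 5. Then $\Pi=\{1\}$, but $g^*=35/36$. So [11, Theorem 2.1] needs an additional hypothesis on $\theta_n$.

**Remark 2.3.** Replace $\gamma_n$ by a constant $\gamma\in(0,2/\|L\|^2)$. The proofs of Lemmas 2.3 and 2.4 then apply with the strongly monotone operator $A=I-\phi+\tau\gamma G$, and give convergence for every $L$. The failures described next are therefore caused by the self-adaptive rule.

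## 3. Sharpness and oscillation

Throughout this section, $L$ and the parameters of Assumption 2.2 are given. In every example $\Pi\ne\emptyset$, $S$ is an orthogonal projection, $\phi$ is affine, and $P_2$ is the subdifferential of a proper lower semicontinuous convex function.

**Theorem 3.1.** *Let $\iota\in\{0,1\}$ and $\mu\in[0,1)$, and suppose that $\nu\Lambda_\iota>1-\mu$. Then there are data with $P_1=0$, $P_2\in\mathcal C_\iota$ and a $\mu$-contraction $\phi$ for which two runs satisfy $\inf_{n,j\ge1}\|g_n-g'_j\|>0$.*

**Theorem 3.2.** *Let $\dim\mathcal Z_1\ge3$ and $\Lambda_\iota>0$. Then there are data with $P_1=0$, $P_2\in\mathcal C_\iota$ and a contraction $\phi$ for which some run does not converge, even weakly. This run lies in a plane, and its cluster set contains a nonconstant periodic orbit of a planar differential equation.*

The next result explains why we took $P_1=0$. Here the term $\|H\|^2$ in the step size destroys monotonicity, however well conditioned $L$ is.

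**Theorem 3.3.** *For every $L\neq0$, there are data with $P_1$ the normal cone operator of a half-space, and with a contraction $\phi$, for which two runs satisfy $\inf_{n,j\ge1}\|g_n-g'_j\|>0$.*

We need two lemmas. The first compares a recursion with a differential equation, as in stochastic approximation; see Benaïm [20].

**Lemma 3.1.** *Let $V$ be a finite-dimensional Euclidean space and let $X:V\to V$ be Lipschitz. Suppose that $X(x^\circ)=0$, that $X$ is differentiable at $x^\circ$, and that all eigenvalues of $DX(x^\circ)$ have positive real part. Fix numbers $\varepsilon_n\to0$, $\alpha_n>0$ and $C_n\ge0$. Consider the sequences $\{x_n\}$ in $V$ that satisfy*

$$\|x_{n+1}-x_n-\kappa_nX(x_n)\|\le\kappa_n\varepsilon_n(1+\|x_n\|), \tag{3.1}$$

$$\langle x_{n+1},x_n\rangle\ge\alpha_n\|x_n\|^2-C_n\|x_n\|. \tag{3.2}$$

*There is $R>0$ such that each of these sequences with $\|x_1\|\ge R$ has the following properties.*

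1. *$\inf_n\|x_n-x^\circ\|>0$.*
2. *If $\dim V=1$, all its terms lie on the same side of $x^\circ$.*
3. *If $\dim V=2$, $x^\circ$ is the only zero of $X$, and the sequence is bounded, then its cluster set contains a nonconstant periodic orbit of $x'=X(x)$.*

*Proof.* By Lyapunov's matrix theorem, there are an inner product $[\cdot,\cdot]$ with norm $|\cdot|$, and numbers $\alpha,\varepsilon>0$, such that

$$[X(x),x-x^\circ]\ge\alpha|x-x^\circ|^2\qquad\text{for }|x-x^\circ|\le2\varepsilon .$$

By (3.1), there is $n_0$, independent of the sequence, such that for $n\ge n_0$:

- if $|x_n-x^\circ|\ge\varepsilon$, then $|x_{n+1}-x_n|\le\frac12|x_n-x^\circ|$;
- if $\varepsilon\le|x_n-x^\circ|\le2\varepsilon$, then $|x_{n+1}-x^\circ|\ge|x_n-x^\circ|$.

Thus the inequality $|x_n-x^\circ|\ge\varepsilon$ is preserved from $n_0$ on. In dimension one, no such step crosses $x^\circ$.

By (3.2), a sufficiently large $R$ makes $x_1,\dots,x_{n_0}$ as large in norm as we wish. In dimension one it also makes them all of one sign. This proves properties 1 and 2.

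Along a bounded sequence, (3.1) is Euler's scheme with steps $\kappa_n\to0$ and local errors $o(\kappa_n)$, and $\sum\kappa_n=\infty$. Suppose that $x_{n_i}\to x$. By Gronwall's inequality, the iterates following $x_{n_i}$ approximate the solution issuing from $x$ on every bounded time interval. Hence the cluster set is compact and forward invariant. Under the hypotheses of property 3 it contains no zero of $X$, so the Poincaré–Bendixson theorem gives a periodic orbit in it. $\square$

We apply the lemma in the following setting. Let $P_1=0$ and $\Pi\ne\emptyset$, and suppose that $B$ is Lipschitz. Let $V\subset\mathcal Z_1$ be a finite-dimensional subspace, and take

$$S=P_V,\qquad\phi(g)=u+\Phi P_Vg. \tag{3.3}$$

Here $u\in V$, and $\Phi:V\to V$ is linear with $\|\Phi\|<1$ and $\langle\Phi x,x\rangle\ge0$. Then $Sf_n=P_Vc_n$. A run with $g_0,g_1\in V$ therefore stays in $V$ and satisfies

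$$g_{n+1}=\kappa_n\phi(g_n)+(1-\kappa_n)(a_n-\lambda_nP_VB(a_n)).$$

Since $\|a_n-g_n\|\le k_n$, all such runs satisfy (3.1) with the same $\varepsilon_n$, for

$$X=\phi-I-\nu P_VB. \tag{3.4}$$

By (2.2), they also satisfy (3.2) with $\alpha_n=(1-\kappa_n)(1-\lambda_n)>0$ and the same $C_n$.

The second lemma shows that the estimate (2.5) is attained.

**Lemma 3.2.** *Let $\iota\in\{0,1\}$, $0<t_0<t_1$ and $t_0^2<\Theta$. There are a subdifferential $P_2\in\mathcal C_\iota$, a subspace $W\subset\mathcal Z_1$ of dimension at most two, and a unit vector $w\in W$ with the following properties.*

1. *$B$ is Lipschitz, takes its values in $W$, and satisfies $B=B\circ P_W$.*
2. *$0\in P_2L(\xi w)$ for all sufficiently negative $\xi$.*
3. *The function $\psi(\xi)=\langle B(\xi w),w\rangle$ satisfies $\psi'(0)=\iota-t_0^2$, and $\psi'\ge-\max\{t_1^2-\iota,0\}$ almost everywhere.*

*Proof.* By Lemma 1.2, there is a unit vector $r_0$ with $t(r_0)=t_0$. Put

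$$\sigma=\|L^*r_0\|,\qquad w=L^*r_0/\sigma,\qquad q_0=q(r_0)/t_0 .$$

Then $r_0,q_0$ are orthonormal and $Lw=\sigma(r_0+t_0q_0)$. Let

$$E=\{\alpha r_0+\alpha'q_0:\ |\alpha'|\le\varepsilon\alpha\}.$$

Choose $\varepsilon>0$ so small that $\varepsilon t_0<1$, and that $L^*r\ne0$ and $t(r)\le t_1$ on $E\setminus\{0\}$.

Take $D=E$ if $\iota=1$, and $D=\{r\in E:\langle r,r_0\rangle\le\sigma\}$ if $\iota=0$. By Lemma 1.1, the formula $Fy=P_D(y+2\sigma r_0)$ comes from a subdifferential $P_2\in\mathcal C_\iota$. Lemma 2.1 gives the Lipschitz property and the lower bound on $\psi'$. The rest of property 1 holds with $W=\operatorname{span}\{L^*r_0,L^*q_0\}$.

Next,

$$L(\xi w)+2\sigma r_0=\sigma\big((2+\xi)r_0+t_0\xi q_0\big).$$

Since $\varepsilon t_0<1$, this vector lies in the polar cone of $E$ for all sufficiently negative $\xi$. This proves property 2.

For small $|\xi|$, its projection onto $D$ is

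$$r(\xi)=\begin{cases}\sigma((2+\xi)r_0+t_0\xi q_0),&\iota=1,\\ \sigma(r_0+t_0\xi q_0),&\iota=0.\end{cases}$$

In both cases $r(0)$ is a positive multiple of $r_0$, and $r'(0)=\sigma(\iota r_0+t_0q_0)$. Formula (2.6) gives $\psi'(0)=(\iota+t_0^2)-2t_0^2=\iota-t_0^2$. $\square$

*Proof of Theorem 3.1.* Choose $t_0>0$ with $t_0^2<\Theta$ and $\nu(t_0^2-\iota)>1-\mu$, and apply Lemma 3.2 with any $t_1>t_0$. In (3.3) take $V=\mathbb Rw$, $u=\nu\psi(0)w$ and $\Phi=\mu I$. By property 2 of Lemma 3.2, $\Pi\ne\emptyset$. In the coordinate $\xi$ on $V$,

$$X(\xi)=-(1-\mu)\xi-\nu(\psi(\xi)-\psi(0)).$$

Thus $X(0)=0$ and $X'(0)=\nu(t_0^2-\iota)-(1-\mu)>0$. By Lemma 3.1, for large $R$ the two runs with $g_0=g_1=\pm Rw$ stay on opposite sides of $0$ and away from it. $\square$

*Proof of Theorem 3.2.* Choose $0<t_0<t_1$ with $t_0^2<\Theta$ and

$$0<\nu(t_0^2-\iota)<\nu(t_1^2-\iota)<1,$$

and apply Lemma 3.2. Put $\alpha=\nu(t_0^2-\iota)/4$, so that $0<\alpha<1/4$. Take a unit vector $z\perp W$ and let $V=\operatorname{span}\{w,z\}$. In (3.3), using the basis $w,z$, take

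$$u=\nu\psi(0)w,\qquad\Phi=\begin{pmatrix}1-\alpha&-\sqrt\alpha\\ \sqrt\alpha&1-\alpha\end{pmatrix}.$$

Then $\|\Phi\|^2=1-\alpha+\alpha^2<1$, $\langle\Phi x,x\rangle\ge0$ and $\Pi\ne\emptyset$. By property 1 of Lemma 3.2,

$$X(\xi,\zeta)=\Big(-\alpha\xi-\sqrt\alpha\,\zeta-\nu(\psi(\xi)-\psi(0)),\ \ \sqrt\alpha\,\xi-\alpha\zeta\Big).$$

This is a system of FitzHugh–Nagumo type. At a zero of $X$ we have $\zeta=\xi/\sqrt\alpha$ and

$$(1+\alpha)\xi+\nu(\psi(\xi)-\psi(0))=0.$$

The left side is strictly increasing, because $\nu\psi'>-1$ almost everywhere. So the origin is the only zero. There

$$DX(0)=\begin{pmatrix}3\alpha&-\sqrt\alpha\\ \sqrt\alpha&-\alpha\end{pmatrix}$$

has trace $2\alpha>0$ and determinant $\alpha(1-3\alpha)>0$. Runs are bounded by Lemma 2.3. Hence property 3 of Lemma 3.1 applies to every run that starts in $V$ with $\|g_1\|$ large enough. $\square$

*Proof of Theorem 3.3.* Take a unit vector $w$ with $\sigma=\|Lw\|>0$, and put $r_0=Lw/\sigma$. Let $P_1$ be the normal cone operator of $\{g:\langle g,w\rangle\le0\}$. Let $Fy=P_D(y+2r_0)$, where $D$ is the segment from $0$ to $r_0$. Let $S=P_V$ with $V=\mathbb Rw$. Then $\xi w\in\Pi$ for $\xi\le-2/\sigma$.

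Write $\xi_+=\max\{\xi,0\}$. If $a_n=\xi w$, then $FLa_n=\min\{1,(2+\sigma\xi)_+\}\,r_0$ and $\|H(a_n)\|=\xi_+$. Substitution in Algorithm 3 gives

$$\langle a_n-b_n,w\rangle=\max\{\varrho_nj(\xi),\xi\},\qquad j(\xi)=\frac{\sigma\min\{1,(2+\sigma\xi)_+\}}{2(\|L^*r_0\|^2+\xi_+^2)} .$$

The function $j$ is bounded and Lipschitz. Put $\psi(\xi)=\max\{\varrho j(\xi),\xi\}$. For a small $\xi_0>0$ we have $\psi=\varrho j$ near $\xi_0$, so $\psi'(\xi_0)<0$. Choose $\mu\in[0,1)$ with $1-\mu<-\tau\psi'(\xi_0)$, and let

$$\phi(g)=\big((1-\mu)\xi_0+\tau\psi(\xi_0)\big)w+\mu P_Vg .$$

Identify $V$ with $\mathbb R$. Runs that start in $V$ satisfy

$$g_{n+1}=\kappa_n\phi(g_n)+(1-\kappa_n)\big(a_n-(1-\theta_n)\max\{\varrho_nj(a_n),a_n\}\big).$$

So (3.1) holds with $X=\phi-I-\tau\psi$, and (3.2) holds with $\alpha_n=(1-\kappa_n)\theta_n$. Since $X(\xi_0)=0$ and $X'(\xi_0)>0$, Lemma 3.1 gives two runs that stay on opposite sides of $\xi_0$ and away from it. $\square$

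## 4. Applications

Theorems 2.1 and 3.1 show that (2.3) is the exact condition for a given contraction constant. We now ask when every contraction can be used. In this section $L$ and the parameters of Assumption 2.2 are fixed, $P_1=0$, and all data satisfy Assumption 2.1.

### 4.1. Split feasibility fixed point problem

Let $\mathcal Y_2\subset\mathcal Z_2$ be nonempty, closed and convex. The problem is to find $g\in\mathcal F(S)$ with $Lg\in\mathcal Y_2$. A further constraint $g\in\mathcal Y_1$ can be absorbed into $S$ by Remark 2.1. Here $P_2=\mathcal N_{\mathcal Y_2}$, and $\gamma_n$ is the step size of [7].

**Theorem 4.1.** *The following statements are equivalent.*

1. *$\mathcal K\le1+\sqrt2$.*
2. *$B$ is monotone for every $\mathcal Y_2$.*
3. *For all $\mathcal Y_2$, $S$ and $\phi$, all runs converge strongly to a common limit.*

*If $\dim\mathcal Z_1\ge3$, they are also equivalent to the following.*

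4. *For all $\mathcal Y_2$, $S$ and $\phi$, every run converges weakly.*

*Proof.* Statement 1 means $\Theta\le1$, that is, $\Lambda_1=0$. It implies statement 2 by Lemmas 1.2 and 2.1, and statements 3 and 4 by Theorem 2.1.

Now let $\Lambda_1>0$. Lemma 3.2 with $t_0>1$ contradicts statement 2. Theorem 3.1 with $\mu$ close to $1$ contradicts statement 3. Theorem 3.2 contradicts statement 4. $\square$

**Remark 4.1.** Let $S=I$ and $\phi(g)=u+\mu(g-u)$, where $Lu\notin\mathcal Y_2$. Then (2.4) reads $g-u=-\frac{\nu}{1-\mu}B(g)$. The inversion $x\mapsto x/\|x\|^2$ takes $g-u$ to $\nabla\log\|g-u\|$, and takes $B(g)$ to $\nabla\log\operatorname{dist}(Lg,\mathcal Y_2)$. So the solutions of (2.4) are the critical points of

$$\|g-u\|^{\nu/(1-\mu)}\operatorname{dist}(Lg,\mathcal Y_2)$$

at which this function is positive. Products of this form are used in Regińska's rule [21] for choosing a regularization parameter. Under (2.3) there is exactly one such critical point, and it is the limit of the algorithm.

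### 4.2. Split minimization fixed point problem

Let $\varphi$ be a proper lower semicontinuous convex function on $\mathcal Z_2$. The problem is to find $g\in\mathcal F(S)$ such that $Lg$ minimizes $\varphi$. Here $P_2=\partial\varphi$.

**Theorem 4.2.** *All runs converge strongly to a common limit, for all $\varphi$, $S$ and $\phi$, if and only if $LL^*=\|L\|^2I$. If $\dim\mathcal Z_1\ge3$, the same condition is necessary for every run to converge weakly for all such data.*

*Proof.* The condition means $\mathcal K=1$, that is, $\Lambda_0=0$. Sufficiency follows from Theorem 2.1. Necessity follows from Theorems 3.1 and 3.2, whose operators $P_2$ are subdifferentials. $\square$

## 5. Numerical example

The computations in this section are exact. We use the choices of [11, Example 4.1], namely (1.3) together with

$$\varrho_n=3-\frac1{2n-1},\qquad\eta_n=\frac{n+3}{2n+7},\qquad\omega_n=\frac{n^2}{n^2+4},\qquad\delta=0.8,\qquad\phi(g)=\frac g7 .$$

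The sequences $\beta_n\in(0,1)$ and $k_n=o(\kappa_n)$ are arbitrary. We have

$$\lambda_n=\frac{5(3n-2)}{(n+5)(2n-1)}<1,$$

because $2n^2-6n+5>0$. So Assumption 2.2 holds, with $\nu=30$ and $\mu=1/7$. Condition (2.3) becomes $\mathcal K\le\sqrt{7/5}\approx1.18$ for $\iota=0$, and $\mathcal K\le(6+\sqrt{71})/\sqrt{35}\approx2.44$ for $\iota=1$.

**Example 5.1.** Let $\mathcal Z_1=\mathcal Z_2=\mathbb R^2$, $S=I$, $P_1=0$, $L=\operatorname{diag}(1,4)$ and $P_2=\mathcal N_{\{(78,564)\}}$. The problem is a linear system with the unique solution $p=(78,141)$. We show that every run with $\|g_1\|$ large enough fails to converge.

Write $x=g-p$. For $x\ne0$,

$$B(g)=\Gamma\cdot(x_1,16x_2),\qquad\Gamma=\frac{x_1^2+16x_2^2}{x_1^2+256x_2^2}.$$

The field (3.4) is $X(g)=-\frac67(g+35B(g))$, and $X(p)\neq0$. At a zero of $X$, put $s=35\Gamma>0$. Then

$$x=-\Big(\frac{78}{1+s},\ \frac{141}{1+16s}\Big),\qquad(s-35)x_1^2+16(16s-35)x_2^2=0.$$

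Eliminating $x$ gives

$$169\,(256s^3-8928s^2-1119s-35)+8836\,(16s^3-3s^2-54s-35)=0.$$

By Descartes' rule of signs this cubic has exactly one positive root. The root is $s=35/4$, which gives $x=-(8,1)$ and $\Gamma=1/4$. So $g^\circ=(70,140)$ is the only zero of $X$. At this point

$$DB(g^\circ)=\begin{pmatrix}11/20&-12/5\\3/5&-4/5\end{pmatrix},$$

which has trace $-1/4$ and determinant $1$. Thus $I+35\,DB(g^\circ)$ has trace $-27/4$ and positive determinant. Both eigenvalues of $DX(g^\circ)$ therefore have positive real part.

By Lemmas 2.3 and 3.1, every run with $\|g_1\|$ large enough is bounded, and its cluster set contains a nonconstant periodic orbit of $g'=X(g)$.

**Remark 5.1.** In this example $\|g_{n+1}-g_n\|=O(1/n)$. The stopping test $\|g_{n+1}-g_n\|<10^{-3}$ used in [11] is therefore eventually met, although the run has no limit. With a constant step size the same problem gives a convergent run, by Remark 2.3.

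## 6. Conclusions and future directions

For consistent problems with $P_1=0$ and proportional weights as in Assumption 2.2, the inequality $\nu\Lambda_\iota\le1-\mu$ is necessary and sufficient for Algorithm 3 to have a limit independent of the starting points, for all data. If all contractions are allowed, the threshold on the condition number is $1+\sqrt2$ for split feasibility constraints and $1$ for general monotone constraints. Norm-dependent steps have no such threshold.

Two questions remain open. Theorem 3.2 uses contractions with constant close to $1$, and for fixed $\mu$ we do not know the exact point at which oscillation, rather than dependence on the starting points, first appears. For nonzero $P_1$, Theorem 3.3 rules out a guarantee for all contractions, but the exact condition for fixed $\mu$ is not known to us.

## References

1. A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), 46–55.
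2. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, 2017.
3. D. Kinderlehrer, G. Stampacchia, *An introduction to variational inequalities and their applications*, Academic Press, 1980.
4. K. Gustafson, The angle of an operator and positive operator products, *Bull. Amer. Math. Soc.*, **74** (1968), 488–492.
5. C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, *J. Nonlinear Convex Anal.*, **13** (2012), 759–775.
6. K. R. Kazmi, S. H. Rizvi, An iterative method for split variational inclusion problem and fixed point problem for a nonexpansive mapping, *Optim. Lett.*, **8** (2014), 1113–1124.
7. G. López, V. Martín-Márquez, F. Wang, H. K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Probl.*, **28** (2012), 085004.
8. B. T. Polyak, Minimization of unsmooth functionals, *USSR Comput. Math. Math. Phys.*, **9** (1969), 14–29.
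9. A. Moudafi, B. S. Thakur, Solving proximal split feasibility problems without prior knowledge of operator norms, *Optim. Lett.*, **8** (2014), 2099–2110.
10. Y. Tang, Convergence analysis of a new iterative algorithm for solving split variational inclusion problems, *J. Ind. Manag. Optim.*, **16** (2020), 945–964.
11. M. W. Asghar, M. Abbas, Inertial viscosity type algorithm for solution of split null fixed point problem with applications, AIMS Press, 2026.
12. A. Moudafi, P. E. Maingé, Towards viscosity approximations of hierarchical fixed-point problems, *Fixed Point Theory Appl.*, **2006** (2006), 95453.
13. F. Cianciaruso, G. Marino, L. Muglia, Y. Yao, On a two-step algorithm for hierarchical fixed point problems and variational inequalities, *J. Inequal. Appl.*, **2009** (2009), 208692.
14. G. Marino, H. K. Xu, Explicit hierarchical fixed point approach to variational inequalities, *J. Optim. Theory Appl.*, **149** (2011), 61–78.
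15. E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, 2026, arXiv:2612.09454.
16. H. H. Bauschke, C. Wang, X. Wang, J. Xu, On subgradient projectors, 2014, arXiv:1403.7135.
17. F. Orabona, R. D'Orazio, New perspectives on the Polyak stepsize: Surrogate functions and negative results, 2025, arXiv:2505.20219.
18. I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, In: *Inherently parallel algorithms in feasibility and optimization and their applications*, Elsevier, 2001, 473–504.
19. P. E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, **16** (2008), 899–912.
20. M. Benaïm, A dynamical system approach to stochastic approximations, *SIAM J. Control Optim.*, **34** (1996), 437–472.
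21. T. Regińska, A regularization parameter in discrete ill-posed problems, *SIAM J. Sci. Comput.*, **17** (1996), 740–749.
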